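# A short convergence proof for an accelerated active-set algorithm for least squares semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Wang, Xue and Zhang introduced an active-set algorithm for the dual of the least squares semidefinite program that combines Barzilai–Borwein, L-BFGS and semi-smooth Newton steps. We give a short, self-contained proof of their convergence theorem. Under their uniform descent assumption on the search directions, every accumulation point is a KKT point. If strict complementarity and constraint nondegeneracy also hold at that point, then a nonterminating run with exact Newton steps eventually stays in the Newton loop and converges quadratically. The global part rests on a stepsize bound that is independent of the iterate. The local part rests on an elementary estimate for the projection onto the positive semidefinite cone, which yields both the Newton error and the acceptance of the full step.

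**Keywords** Semidefinite programs · Active set · Semi-smooth Newton · Quadratic convergence

**Mathematics Subject Classification** 65K05 · 90C22 · 49M15

## 1 Introduction

Denote by $\mathcal S^n$ the space of real symmetric $n\times n$ matrices with the trace inner product, and by $\mathcal S^n_+$ its positive semidefinite cone. Given $G,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, the least squares semidefinite program is

$$
\begin{array}{ll}
\min & \frac12\|X-G\|^2\\
\text{s.t.} & \langle A_i,X\rangle=b_i,\quad i\in\mathcal E:=\{1,\dots,p\},\\
& \langle A_i,X\rangle\ge b_i,\quad i\in\mathcal I:=\{p+1,\dots,m\},\\
& X\in\mathcal S^n_+ .
\end{array}\tag{1.1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

Large instances are often solved through the dual, whose only constraints are sign constraints. Malick [10] applied a quasi-Newton method to the dual, Boyd and Xiao [4] a projected gradient method, and Qi and Sun [12] and Gao and Sun [9] Newton-type methods. Shen, Wang, Xue and Zhang [15] proposed an algorithm that estimates the active set by a Barzilai–Borwein (BB) step and moves the other variables by L-BFGS or Newton steps. Their main result is that it converges globally under a uniform descent assumption [15, Theorems 4.1 and 5.1], and quadratically if strict complementarity and constraint nondegeneracy hold as well [15, Theorem 5.3].

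The proof in [15] is the only one we know. Its global part splits the estimated active set into four classes, bounds the stepsize by a quantity that vanishes with the residual, and passes to subsequences on which the classes are constant. Its local part imports second-order optimality conditions [13], an error bound and identification theory [8], the positive definiteness of generalized Hessians [9], the strong semi-smoothness of the projection onto $\mathcal S^n_+$ [5, 16], the convergence theorem for the semi-smooth Newton method [14], and a theorem on the acceptance of full steps [7].

We prove the same result without citing any of these, or any lemma of [15]. Besides the standard properties of the dual recalled in Sect. 2, we use only linear algebra, calculus and elementary convexity. There are two main observations.

* A variable declared free by the BB step has a partial derivative bounded above by a fixed multiple of its own value. Projecting such a variable costs only a second-order term, so the stepsizes are bounded below by a constant. Global convergence is then a telescoping sum.
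* The complementarity equation $XS=0$ shows that the difference quotient of the projection onto $\mathcal S^n_+$ along a ray with direction $E$ is $O(\|E\|^2)$-Lipschitz. Differentiating this estimate gives the Newton error, and integrating it gives the acceptance of the full step.

Several ingredients have precedents. The outer iteration is of the two-metric type of Bertsekas [3]. Active-set estimates that compare a variable with a multiple of its partial derivative are well known; see Cristofari et al. [6], whose stepsize bound depends on the distance to the boundary. Wu and Xie [17] obtain a uniform bound by rescaling the direction. Our treatment of the nonmonotone reference value is that of Zhang and Hager [18].

Lemma 5.1 is a quantitative form of the strong semi-smoothness theorem of Sun and Sun [16], and working at nonsingular matrices with a Lyapunov-type equation goes back to them. The symmetrized linearization of $XS=0$ and the dual form of nondegeneracy are familiar from Alizadeh, Haeberly and Overton [1, 2]. The Newton error argument is that of Qi and Sun [14], and the comparison of $\delta$ with $\frac12$ in the full-step test is as in [7, 11].

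Section 2 recalls the dual problem and Sect. 3 the algorithm. Global convergence is proved in Sect. 4 and quadratic convergence in Sect. 5. Section 6 concludes.

## 2 The dual problem and optimality conditions

### 2.1 The dual problem

Let $[\cdot]_+$ be the metric projection onto $\mathcal S^n_+$, which replaces negative eigenvalues by zero. For $Y\in\mathcal S^n$, the matrices $X=[Y]_+$ and $S=[-Y]_+$ satisfy

$$
X-S=Y,\qquad X+S=(Y^2)^{1/2},\qquad XS=0. \tag{2.1}
$$

We define $X^*,S^*$ from $Y^*$, and $\hat X,\hat S$ from $\hat Y$, in the same way. Like every projection onto a closed convex set, $[\cdot]_+$ satisfies

$$
\|\hat X-X\|^2\le\langle \hat X-X,\hat Y-Y\rangle , \tag{2.2}
$$

and so it is nonexpansive.

Put $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$, $\mathcal A^*y=\sum_i y_iA_i$, $Y(y)=G+\mathcal A^*y$ and $X(y)=[Y(y)]_+$. The dual of (1.1) is

$$
\min_{y\in\Omega}\ f(y):=\tfrac12\|X(y)\|^2-b^Ty-\tfrac12\|G\|^2,\qquad \Omega:=\mathbb R^p\times\mathbb R^{m-p}_+ . \tag{2.3}
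$$

The function $f$ is convex and differentiable, with gradient $g(y)=\mathcal AX(y)-b$; see [9, 10]. We write $L$ for a Lipschitz constant of $g$. The set $\partial_Bg(y)$ consists of all limits of Jacobians $g'(y^l)$, taken along points $y^l\to y$ at which $g$ is differentiable.

### 2.2 Optimality conditions

Let $\Pi$ be the projection onto $\Omega$, and define the continuous residual

$$
\varrho(y)=\|y-\Pi[y-g(y)]\| .
$$

The KKT points of (2.3), which are its minimizers, are the zeros of $\varrho$. For a KKT point $y^*$, put

$$
\mathcal B^*=\{i\in\mathcal I: y^*_i=0\},\qquad \mathcal F^*=\{1,\dots,m\}\setminus\mathcal B^*,\qquad \mathcal Z=\{h\in\mathbb R^m:h_{\mathcal B^*}=0\}.
$$

Then $y^*\in\mathcal Z$ and $g(y^*)\perp\mathcal Z$. *Strict complementarity* means that $g_i(y^*)>0$ for all $i\in\mathcal B^*$. *Constraint nondegeneracy* at $X^*=X(y^*)$ means that

$$
\{(\mathcal AB,B):B\in\mathcal S^n\}+\operatorname{lin}T_{\mathcal Q}(\mathcal AX^*-b)\times\operatorname{lin}T_{\mathcal S^n_+}(X^*)=\mathbb R^m\times\mathcal S^n, \tag{2.4}
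$$

where $\mathcal Q=\{0\}^p\times\mathbb R^{m-p}_+$ and $\operatorname{lin}T$ is the largest subspace contained in the tangent cone.

Under strict complementarity, the two subspaces in (2.4) are $\mathcal Z^\perp$ and $\{B:u^TBu=0\text{ for all }u\in\ker X^*\}$. The two conditions together therefore imply

$$
h\in\mathcal Z,\quad X^*\mathcal A^*h=0\quad\Longrightarrow\quad h=0. \tag{2.5}
$$

Indeed, for such an $h$ the matrix $\mathcal A^*h$ is a linear combination of matrices $uu^T$ with $u\in\ker X^*$. Hence $(h,-\mathcal A^*h)$ is orthogonal to the left side of (2.4).

## 3 Algorithm

### 3.1 The active set and the search direction

Fix $\epsilon_0>0$ and $0<\alpha_{\min}<\alpha_{\max}$. At a point $y\in\Omega$ with gradient $g=g(y)$, the algorithm of [15] picks a BB stepsize $\beta\in[\alpha_{\min},\alpha_{\max}]$ and forms

$$
\tilde y=\Pi[y-\beta g],\qquad \nu=\min\{\epsilon_0,\sqrt{\varrho(y)}\}.
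$$

The estimated active set is

$$
\mathcal B=\mathcal B(y)=\{i\in\mathcal I:\tilde y_i\le\nu\}\cup\{i\in\mathcal I: g_i\le-\nu/(2\beta),\ y_i\le\nu/2\}, \tag{3.1}
$$

and $\mathcal F=\mathcal F(y)$ is its complement in $\{1,\dots,m\}$. A search direction at $y$ has the form

$$
d_{\mathcal B}=(\tilde y-y)_{\mathcal B},\qquad d_{\mathcal F}=-\bar Hg_{\mathcal F}. \tag{3.2}
$$

For a *Q-direction*, $\bar H$ is a principal submatrix of the L-BFGS matrix. For an *N-direction*, $\bar H=(J_{\mathcal F\mathcal F})^{-1}$ with $J\in\partial_Bg(y)$.

### 3.2 The adaptive algorithm

The following is AASA(Adaptive) of [15] with tolerance zero.

> **Algorithm 1.** Given $\delta\in(0,\frac12)$, $\sigma,\xi\in(0,1)$, $\epsilon_b>0$, $y^1\in\Omega$, $f_p^1\ge f(y^1)$ and $Q^1\in[1,\frac1{1-\xi}]$, repeat the following for $k=1,2,\dots$. Stop as soon as a point $y^k$ or $z^j$ is a KKT point.
>
> **Step 1 (Newton loop).** If $\varrho(y^k)>\epsilon_b$, go to Step 2. Otherwise obtain $z^1$ from $y^k$ by setting the entries in $\mathcal B(y^k)$ to zero. For $j=1,2,\dots$, take an N-direction $d$ at $z^j$, and obtain $\bar d$ from it by setting the entries in $\mathcal B(z^j)$ to zero. If
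> $$\mathcal F(z^j)=\mathcal F(y^k)\quad\text{and}\quad f(\Pi[z^j+\bar d])<f(z^j)+\delta g(z^j)^Td, \tag{3.3}$$
> set $z^{j+1}=\Pi[z^j+\bar d]$. If (3.3) fails or $J_{\mathcal F\mathcal F}$ is singular, leave the loop, divide $\epsilon_b$ by $5$ and go to Step 2.
>
> **Step 2 (line search).** Take a Q- or N-direction $d^k$ at $y^k$. Let $\alpha^k$ be the first $\alpha$ among $1,\sigma,\sigma^2,\dots$ with
> $$f(\Pi[y^k+\alpha d^k])\le f_p^k+\delta\alpha\, g(y^k)^Td^k. \tag{3.4}$$
>
> **Step 3 (update).** Set $y^{k+1}=\Pi[y^k+\alpha^kd^k]$, $Q^{k+1}=\xi Q^k+1$ and $f_p^{k+1}=(\xi Q^kf_p^k+f(y^{k+1}))/Q^{k+1}$.

We consider the two kinds of infinite runs:

(i) infinitely many outer iterates $y^k$ are generated;

(ii) some Newton loop generates an infinite sequence $\{z^j\}$.

**Remark 3.1** Specific rules for choosing $\beta$, and for choosing between Q- and N-directions, are given in [15]. Our proofs hold for all such rules. The initial data in [15] come from one accepted line search step along $-g(y^0)$, and they satisfy the conditions above. Finally, [15] does not apply the stopping test to $z^1$. This has no effect on Sect. 4, and Remark 5.1 covers that variant in Sect. 5.

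## 4 Convergence analysis

The hypothesis for global convergence is the following.

**Assumption 4.1** There are $\gamma_1,\gamma_2>0$ such that all directions (3.2) used by the algorithm satisfy

$$
-g_{\mathcal F}^Td_{\mathcal F}\ge\gamma_1\|g_{\mathcal F}\|^2,\qquad \|d_{\mathcal F}\|\le\gamma_2\|g_{\mathcal F}\| .
$$

**Remark 4.1** This follows from [15, Assumption 4.1]. The first inequality is printed there without the square, although [15, Remark 4.2] indicates that the square is meant. The printed form also implies ours when the iterates are bounded, as they are under the Slater condition of [15].

**Lemma 4.1** *Let $y\in\Omega$, let $d$ be a direction (3.2) satisfying Assumption 4.1, and put $\Delta=-g^Td$. Then*

$$
\Delta\ge c_1\varrho(y)^2,\qquad \|d\|^2\le c_2\Delta, \tag{4.1}
$$

$$
f(\Pi[y+\alpha d])\le f(y)-\alpha\Delta+c_3\alpha^2\|d\|^2\qquad(0\le\alpha\le1), \tag{4.2}
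$$

*where $c_1=\min\{1,\alpha_{\min},\gamma_1\}$, $c_2=\max\{\alpha_{\max},\gamma_2^2/\gamma_1\}$ and $c_3=1/(4\alpha_{\min})+L/2$.*

*Proof* Let $r=y-\Pi[y-g]$. Then $r_i=g_i$ on $\mathcal E$ and $r_i=\min\{y_i,g_i\}$ on $\mathcal I$, so $|r_i|\le|g_i|$ for all $i$. For $i\in\mathcal B$ we have $-d_i=\min\{y_i,\beta g_i\}$. Hence $g_id_i\le0$ and $\min\{1,\beta\}|r_i|\le|d_i|\le\beta|g_i|$, which gives

$$
-g_id_i\ge\max\big\{\min\{1,\beta\}\,r_i^2,\ d_i^2/\beta\big\}.
$$

On $\mathcal F$, Assumption 4.1 gives $-g_{\mathcal F}^Td_{\mathcal F}\ge\max\{\gamma_1\|r_{\mathcal F}\|^2,\ \gamma_1\gamma_2^{-2}\|d_{\mathcal F}\|^2\}$. Summation yields (4.1).

Next write $\Pi[y+\alpha d]=y+\alpha d+w$, so that $w\ge0$ and $w_{\mathcal E}=0$. Also $w_{\mathcal B}=0$, because $y_i+\alpha d_i$ lies between $y_i$ and $\tilde y_i$ for $i\in\mathcal B$. If $w_i>0$, then $i\in\mathcal F\cap\mathcal I$ and $y_i+w_i=\alpha|d_i|$. By (3.1), $\tilde y_i>0$, that is, $\beta g_i<y_i$. Therefore

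$$
g_iw_i\le\frac{y_iw_i}{\beta}\le\frac{\alpha^2d_i^2}{4\beta}.
$$

Since $\|\alpha d+w\|\le\alpha\|d\|$, inequality (4.2) follows from $f(y+s)\le f(y)+g^Ts+\frac L2\|s\|^2$ with $s=\alpha d+w$. □

**Theorem 4.1** *Let Assumption 4.1 hold. Then every line search ends, with $\alpha^k\ge\underline\alpha:=\min\{1,\sigma(1-\delta)/(c_2c_3)\}$. If the sequence $\{y^k\}$ in case (i), or $\{z^j\}$ in case (ii), has an accumulation point, then its squared residuals are summable. In particular, every accumulation point is a KKT point of (2.3).*

*Proof* Suppose that $f(y^k)\le f_p^k$ and $1\le Q^k\le1/(1-\xi)$, as is true for $k=1$. By Lemma 4.1, (3.4) holds for all $\alpha\le\min\{1,(1-\delta)/(c_2c_3)\}$. Hence $\alpha^k\ge\underline\alpha$ and

$$
f(y^{k+1})\le f_p^k-\delta\underline\alpha c_1\varrho(y^k)^2 .
$$

Now $1\le Q^{k+1}\le1/(1-\xi)$, and $f_p^{k+1}$ is a convex combination of $f_p^k$ and $f(y^{k+1})$ with weight $1/Q^{k+1}\ge1-\xi$ on the latter. Thus

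$$
f(y^{k+1})\le f_p^{k+1}\le f_p^k-(1-\xi)\delta\underline\alpha c_1\varrho(y^k)^2, \tag{4.3}
$$

and the induction continues. In the Newton loop, (3.3) and (4.1) give

$$
f(z^{j+1})\le f(z^j)-\delta c_1\varrho(z^j)^2. \tag{4.4}
$$

If $y^*$ is an accumulation point, the nonincreasing sequence $\{f_p^k\}$ in case (i), or $\{f(z^j)\}$ in case (ii), is bounded below by $f(y^*)$. Summing (4.3) or (4.4) proves summability, and $\varrho(y^*)=0$ by continuity. □

## 5 Local quadratic convergence

We begin with the estimate for the projection.

**Lemma 5.1** *Let $Y^*\in\mathcal S^n$, and choose $\mu>0$ so that all nonzero eigenvalues of $Y^*$ have modulus at least $\mu$. For every $E\in\mathcal S^n$, the function*

$$
\Phi(t)=\frac{[Y^*+tE]_+-[Y^*]_+}{t},\qquad t>0,
$$

*is Lipschitz continuous with constant $6\|E\|^2/\mu$.*

*Proof* By continuity in $E$, we may assume that $E$ is nonsingular. Then $Y=Y^*+tE$ is nonsingular for all but finitely many $t$. At nonsingular $Y$, the matrices $X$ and $S$ in (2.1) are differentiable in $t$, because the square root is smooth on positive definite matrices. As $\Phi$ is continuous, it suffices to bound $\Phi'$ at these $t$. Put

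$$
R=t^2\Phi'(t)=tX'-(X-X^*)=tS'-(S-S^*),
$$

where the last equality follows from $X-S=Y^*+tE$. Using $XS=X^*S^*=0$ and $X'S+XS'=0$, we obtain

$$
RS+XR=X^*S+XS^*=-(X-X^*)(S-S^*). \tag{5.1}
$$

Let $K$ be the matrix (5.1) plus its transpose. By nonexpansiveness, $\|K\|\le2\|tE\|^2$.

Take matrix entries in an orthonormal basis $v_1,\dots,v_n$ with $Yv_i=\lambda_iv_i$. In this basis $X=\operatorname{diag}(x_i)$ and $S=\operatorname{diag}(s_i)$, where $x_i,s_i\ge0$ and $x_i+s_i=|\lambda_i|>0$. So (5.1) gives

$$
(|\lambda_i|+|\lambda_j|)R_{ij}=(s_i+s_j)X^*_{ij}+(x_i+x_j)S^*_{ij}=K_{ij}. \tag{5.2}
$$

If $|\lambda_i|+|\lambda_j|\ge\mu/2$, then $|R_{ij}|\le2|K_{ij}|/\mu$. These entries contribute at most $(4\|tE\|^2/\mu)^2$ to $\|R\|^2$.

For the other entries, $|\lambda_i|,|\lambda_j|<\mu/2$. Each eigenvalue $\eta$ of $Y^*$ then satisfies $|\eta|\le\frac4\mu(\eta-\lambda_i)^2$, since either $\eta=0$ or $|\eta-\lambda_i|\ge|\eta|/2\ge\mu/2$. Hence

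$$
X^*_{ii}+S^*_{ii}\le\frac4\mu\|(Y^*-\lambda_iI)v_i\|^2=\frac4\mu\|tEv_i\|^2,
$$

and likewise for $j$. Because $X^*$ and $S^*$ are positive semidefinite, $|X^*_{ij}|$ and $|S^*_{ij}|$ are at most $\frac4\mu\|tEv_i\|\,\|tEv_j\|$. By (5.2), $R_{ij}$ is a convex combination of $X^*_{ij}$ and $S^*_{ij}$, so it obeys the same bound. These entries also contribute at most $(4\|tE\|^2/\mu)^2$ to $\|R\|^2$.

Altogether, $\|\Phi'(t)\|=\|R\|/t^2\le4\sqrt2\,\|E\|^2/\mu\le 6\|E\|^2/\mu$. □

The next lemma contains all the second-order information about $f$ that we need.

**Lemma 5.2** *For each $y^*\in\mathbb R^m$ there is $C>0$ such that, for all $y=y^*+e\in\mathbb R^m$, $J\in\partial_Bg(y)$ and $h\in\mathbb R^m$,*

$$
\|g(y)-g(y^*)-Je\|\le C\|e\|^2, \tag{5.3}
$$

$$
\big|f(y)-f(y^*)-\tfrac12(g(y)+g(y^*))^Te\big|\le C\|e\|^3, \tag{5.4}
$$

$$
\|X(y)\mathcal A^*h\|^2\le4\|Y(y)\|^2\,h^TJh. \tag{5.5}
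$$

*Proof* Inequalities (5.3) and (5.5) are preserved under limits. In proving them we may therefore assume that $J=g'(y)$.

Apply Lemma 5.1 with $Y^*=Y(y^*)$ and $E=\mathcal A^*e$. It shows that

$$
\phi(t)=\frac{g(y^*+te)-g(y^*)}{t}=\mathcal A\Phi(t)
$$

is Lipschitz with constant $C\|e\|^2$, where $C$ does not depend on $e$. The left side of (5.3) is $\|\phi'(1)\|$, and the left side of (5.4) is $\big|\int_0^1t\,(\phi(t)-\phi(1))^Te\,dt\big|$. Both bounds follow.

For (5.5), put $Y=Y(y)$, $H=\mathcal A^*h$, $\hat Y=Y+tH$ with $t>0$, and $D=\hat X-X$. From $tH=D-\hat S+S$ and $XS=\hat X\hat S=0$ we get $tXH=XD+D\hat S$. By (2.2), $\|D\|^2\le t\,h^T(g(y+th)-g(y))$. Thus

$$
\|XH\|^2\le(\|Y\|+\|\hat Y\|)^2\,\frac{h^T(g(y+th)-g(y))}{t},
$$

and it remains to let $t\downarrow0$. □

**Lemma 5.3** *Let $y^*$ be a KKT point at which strict complementarity and constraint nondegeneracy hold. There are an open ball $U$ centered at $y^*$, with $U\cap\mathcal Z\subset\Omega$, and a constant $M$ such that the following hold for all choices of $\beta$ and $J$.*

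*(a) If $y\in U\cap\Omega$, then $\mathcal B(y)=\mathcal B^*$ and $\tilde y_{\mathcal B^*}=0$.*

*(b) If $z\in U\cap\mathcal Z$ and $z\ne y^*$, then the N-direction $d$ at $z$ exists and lies in $\mathcal Z$. The point $z^+=z+d$ lies in $U\cap\mathcal Z$ and satisfies*

$$
\|z^+-y^*\|\le M\|z-y^*\|^2\le\tfrac12\|z-y^*\|,\qquad f(z^+)<f(z)+\delta g(z)^Td .
$$

*(c) Every sequence in $\Omega$ whose residuals tend to zero converges to $y^*$.*

*Proof* We shrink $U$ finitely many times.

(a) Let $y\to y^*$ in $\Omega$, so that $\nu\to0$. For $i\in\mathcal B^*$, eventually $y_i<\alpha_{\min}g_i(y)$, and hence $\tilde y_i=0$. For $i\in\mathcal F^*\cap\mathcal I$, both $y_i$ and $\tilde y_i$ tend to $y_i^*>0$, uniformly in $\beta$, and so eventually exceed $\nu$. This proves (a), and also $U\cap\mathcal Z\subset\Omega$ for small $U$.

(b) By (2.5) and continuity, $\|X(z)\mathcal A^*h\|$ is bounded away from zero for unit vectors $h\in\mathcal Z$ and $z$ near $y^*$. So (5.5) provides $c>0$ with

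$$
h^TJh\ge c\|h\|^2\qquad(h\in\mathcal Z,\ z\in U,\ J\in\partial_Bg(z)).
$$

Together with (a), this shows that $d$ exists, that $d\in\mathcal Z$, and that $g(z)+Jd\perp\mathcal Z$. Put $e=z-y^*$ and $e^+=e+d$. Both lie in $\mathcal Z$, and $g(y^*)\perp\mathcal Z$. Hence (5.3) gives

$$
c\|e^+\|^2\le(e^+)^TJe^+=(e^+)^T\big(Je-g(z)+g(y^*)\big)\le C\|e^+\|\,\|e\|^2 .
$$

Take $M=C/c$ and the radius of $U$ below $1/(2M)$. This proves the error bound and $z^+\in U\cap\mathcal Z$.

Next let $q=g(z)^Te$. By (5.3), $q\ge c\|e\|^2-C\|e\|^3$. By (5.4), the Lipschitz continuity of $g$, and $g(y^*)\perp\mathcal Z$,

$$
\begin{aligned}
f(z)-f(y^*)&=\tfrac12q+O(\|e\|^3),\\
f(z^+)-f(y^*)&\le\tfrac L2\|e^+\|^2=O(\|e\|^4),\\
g(z)^Td&=-q+(g(z)-g(y^*))^Te^+=-q+O(\|e\|^3).
\end{aligned}\tag{5.6}
$$

Since $\delta<\frac12$, for small $U$ we conclude that

$$
f(z^+)-f(z)-\delta g(z)^Td\le-(\tfrac12-\delta)q+O(\|e\|^3)<0 .
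$$

(c) Any minimizer $y$ satisfies $0\ge g(y^*)^T(y-y^*)=\sum_{i\in\mathcal B^*}g_i(y^*)y_i$, and so lies in $\mathcal Z$. By the first line of (5.6), $y^*$ is a strict local minimizer on $\mathcal Z$. Hence it is the unique minimizer of the convex problem (2.3).

Fix $r>0$. Compactness of the sphere of radius $r$ about $y^*$, together with convexity, gives $\tau>0$ such that

$$
f(u)-f(y^*)\ge\tau\|u-y^*\|\qquad(u\in\Omega,\ \|u-y^*\|\ge r).
$$

For $y\in\Omega$ take $u=\Pi[y-g(y)]$, so that $\|y-u\|=\varrho(y)$. The projection inequality reads $g(y)^T(u-y^*)\le(y-u)^T(u-y^*)$. Therefore

$$
f(u)-f(y^*)\le g(u)^T(u-y^*)\le(1+L)\varrho(y)\|u-y^*\| .
$$

Thus $(1+L)\varrho(y)<\tau$ forces $\|y-y^*\|<r+\varrho(y)$. As $r$ is arbitrary, (c) follows. □

**Theorem 5.1** *Let $y^*$ be an accumulation point of $\{y^k\}$ in case (i), or of $\{z^j\}$ in case (ii), of Algorithm 1. Suppose that $y^*$ is a KKT point, which is automatic under Assumption 4.1. If strict complementarity holds at $y^*$ and constraint nondegeneracy holds at $X(y^*)$, then the run is in case (ii), and $\{z^j\}$ converges to $y^*$ Q-quadratically.*

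*Proof* Suppose that a Newton loop with $\mathcal B(y^k)=\mathcal B^*$ reaches a point of $U\cap\mathcal Z$. By Lemma 5.3(a) and (b), from then on $\bar d=d$, the projection has no effect, and (3.3) holds. So the algorithm never returns to Step 2: the loop either stops at $y^*$ or converges to $y^*$ quadratically.

Assume case (i). Then $\liminf\varrho(y^k)=0$. The threshold $\epsilon_b$ is positive and changes only when the loop is called, so the loop is called infinitely often. Each call divides $\epsilon_b$ by $5$, so the residuals at the calls tend to zero. By Lemma 5.3(c), some call has $y^k\in U$. Then $\mathcal B(y^k)=\mathcal B^*$, and $z^1$ is the orthogonal projection of $y^k$ onto $\mathcal Z$. Since $y^*\in\mathcal Z$, we have $z^1\in U\cap\mathcal Z$. This call never returns, a contradiction.

Hence the run is in case (ii). By construction, every $z^j$ satisfies $\mathcal B(z^j)=\mathcal B(y^k)$ and vanishes on this set. Some $z^j$ lies in $U$, so $\mathcal B(y^k)=\mathcal B^*$ and $z^j\in U\cap\mathcal Z$. The first paragraph completes the proof. □

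**Remark 5.1** Suppose that, as in [15], the stopping test is not applied to $z^1$. A call with $z^1=y^*$ then returns, because the inequality in (3.3) is strict. Theorem 5.1 remains true for this variant under Assumption 4.1, which the proof in [15] also uses. Only case (i) needs a further argument.

In that case $y^k\to y^*$ by Theorem 4.1 and Lemma 5.3(c). By the proof above, there are infinitely many calls and all late ones have $z^1=y^*$. At such a call, put $u=y^k_{\mathcal B^*}$, so that $\|u\|=\|y^k-y^*\|$. Then $d^k_{\mathcal B^*}=-u$ and $\|d^k_{\mathcal F^*}\|\le\gamma_2L\|u\|$. On the other hand, strict complementarity gives $-g(y^k)^Td^k\ge g_{\mathcal B^*}(y^k)^Tu\ge c'\|u\|$ with a fixed $c'>0$. By (4.2), the stepsize $\alpha^k=1$ is accepted for large $k$, so $y^{k+1}\in\mathcal Z$. All later iterates stay in $\mathcal Z$ by Lemma 5.3(a). At the next call the outer iterate therefore equals $z^1=y^*$, and the run would have stopped.

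## 6 Conclusion

Theorem 4.1 recovers [15, Theorems 4.1 and 5.1], and Theorem 5.1 with Remark 5.1 recovers [15, Theorem 5.3], with no additional hypotheses. Under Assumption 4.1, the argument also gives a constant lower bound for the stepsizes, and square-summable residuals whenever an accumulation point exists. The Slater condition is not used; its role is to guarantee that accumulation points exist. As in [15], the quadratic rate concerns exact solutions of the Newton equations and requires both strict complementarity and constraint nondegeneracy.
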